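# An Outer Approximation Algorithm with Nearly Optimal Deterministic Complexity for Lipschitz Convex Programs

Claude

*Autonomous unpublished manuscript*

We study convex programs in $n$ variables with $m$ constraints, each having Lipschitz constant one, over a convex subset of the Euclidean unit ball. The unit of cost is one evaluation (value and subgradient) of a single constraint. For all $m$, $n$ and $0<\epsilon\le 1/2$, the best deterministic method is shown to need
$$m\min\{n,1/\epsilon\}+\min\{n,1/\epsilon^2\}$$
evaluations in the worst case to reach accuracy $\epsilon$, up to powers of $\log(2m/\epsilon)$. The upper bound comes from a new rule for choosing the constraint that an outer approximation method examines next. The lower bound shows that, once $\epsilon\le 1/n$, no deterministic method is substantially better than examining every constraint at every iteration.

---

OUTER approximation methods replace the constraints of a convex program by linearizations taken at trial points. The methods of Kelley [1960] and Cheney and Goldstein [1959] accumulate these linearizations. Fukushima [1983] showed that those taken at the current point suffice for convergence. He also observed that the $m$ constraints may be merged into their maximum, at the risk of throwing away useful information. In either form, an iteration evaluates all $m$ constraints. We ask how many of these evaluations are necessary.

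For a single constraint the answer is classical. Subgradient methods (Polyak [1967]) need $O(\epsilon^{-2})$ iterations, the center of gravity method needs $O(n\log(1/\epsilon))$, and the smaller bound is essentially optimal (Nemirovski and Yudin [1983]). Multiplying by $m$ gives what is, to our knowledge, the best deterministic bound previously available for black-box constraints. Known savings rely on random sampling of constraints, as in Clarkson [1995]. For minimizing the maximum of $m$ Lipschitz convex functions, the randomized methods of Carmon et al. [2021] and Asi et al. [2021] reduce the cost to $m\epsilon^{-2/3}+\epsilon^{-2}$, apart from logarithms. Carmon et al. prove a matching lower bound in high dimension. For deterministic methods, a construction of Woodworth and Srebro [2016], stated for sums, also gives a lower bound of order $m/\epsilon$ for constraints. It needs a dimension of order $m/\epsilon$, however, so the bound it gives is at most of order $n$.

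In this paper we determine the deterministic complexity for all $m$, $n$ and $\epsilon$, up to logarithmic factors. There are two new results.

First, an outer approximation method can be run with *one* constraint evaluation per step. With a suitable choice of that constraint, only about $m/\epsilon$ evaluations fail to produce a cut. The classical iteration count is therefore added to $m/\epsilon$ instead of being multiplied by $m$. For some values of the parameters this also improves on the randomized bounds above by a power of $n$.

Second, order $m/\epsilon$ evaluations are already necessary in dimension of order $\epsilon^{-1}\log(m/\epsilon)$. It follows that order $mn/\log(mn)$ evaluations are necessary whenever $\epsilon\le1/n$.

## 1. PROBLEM AND ASSUMPTIONS

The problem is

$$(P)\qquad \text{maximize } c\cdot x\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\qquad x\in X .$$

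The vector $c$, with $\|c\|\le1$, and the set $X$ are known. The set $X$ is compact and convex, has nonempty interior, and lies in the Euclidean unit ball of $R^n$. Each $g_i:R^n\to R$ is convex with Lipschitz constant one. The feasible set
$$S=\{x\in X;\ g_i(x)\le0,\ i=1,\dots,m\}$$
is nonempty, and $f^*$ is the optimal value. No constraint qualification is assumed. An *$\epsilon$-solution* is a point $x\in X$ with $c\cdot x\ge f^*-\epsilon$ and $g_i(x)\le\epsilon$ for all $i$.

A method learns about the constraints only through *evaluations*. It names a pair $(i,x)$ with $x\in R^n$, and receives $g_i(x)$ and some subgradient $\gamma\in\partial g_i(x)$. Other computation is not counted. Let $D(m,n,\epsilon)$ be the least number of evaluations with which a deterministic method finds an $\epsilon$-solution of every such problem, whichever subgradients are supplied. Throughout, $0<\epsilon\le1/2$, logarithms are natural, and
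$$\Lambda=\log(2m/\epsilon),\qquad H=m\min\{n,1/\epsilon\}+\min\{n,1/\epsilon^2\}.$$

We use two published facts.

**(F1)** Under a logconcave probability density on $R^n$, every closed half-space containing the mean has probability at least $1/e$ (Lovász and Vempala [2007], Lemma 5.12).

**(F2)** A probability density proportional to $\exp(\theta\cdot z-\beta\|z\|^2/2)$ on a convex body, with $\beta>0$, has covariance matrix at most $I/\beta$ (Brascamp and Lieb [1976]).

We also need the inequalities
$$e^a-a\le 2\cosh a-1\le\cosh(\sqrt2\,a)\le \exp(a^2),\qquad a\in R. \tag{1}$$
The first is equivalent to $1-a\le e^{-a}$. The others follow by comparing power series.

## 2. ALGORITHM

We first treat the feasibility problem, allowing $S$ to be empty. Given $0<\eta\le1/2$, the algorithm either finds $x\in X$ with $g_i(x)\le2\eta$ for all $i$, or reports that $S$ is empty. The objective is restored at the end of Section 3.

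The algorithm keeps a *trial point* $v\in X$ and proceeds in cycles. We write $\bar v$ for the trial point at the start of the current cycle. To *test* constraint $i$ is to evaluate it at $v$. If $g_i(v)\le\eta$, the constraint *accepts* $v$, and $v$ stays where it is. Otherwise a *cut* occurs, and $v$ is moved using the subgradient $\gamma$ just obtained. One of the following rules is used for the whole run.

*Rule A.* Initially $v$ is the point of $X$ of least norm. After a cut, replace $v$ by the solution of
$$\begin{aligned}\text{minimize}\quad&\|z\|^2\\ \text{subject to}\quad& g_i(v)+\gamma\cdot(z-v)\le0,\\ &v\cdot(z-v)\ge0,\qquad \bar v\cdot(z-\bar v)\ge0,\qquad z\in X.\end{aligned}\tag{2}$$
If (2) is infeasible, stop and report that $S$ is empty.

*Rule B.* Let $\beta=2n\log(2/\eta)$, and let $\mu$ be the probability measure on $X$ with density proportional to $\exp(-\beta\|z\|^2/2)$. The trial point is the mean of $\mu$ conditioned on a set $T$, where initially $T=X$. After a cut, replace $T$ by $\{z\in T;\ \gamma\cdot(z-v)\le0\}$. If $\gamma=0$ or $\mu(T)<e^{-\beta}$, stop and report that $S$ is empty.

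Rule A is a variant of the method of Haugazeau [1968]. Like Fukushima's subproblem, (2) does not grow as the iterations proceed. Rule B is a weighted center of gravity method. A Gaussian weight was used to limit the movement of a center by Bubeck et al. [2020].

The new ingredient is the order of the tests. Put
$$\lambda=\sqrt{\log(2m)},\qquad K=\lceil(1+9\lambda)/\eta\rceil,\qquad F(r)=\cosh(\lambda\|r\|).$$
The function $F$ is smooth, being a power series in $\|r\|^2$. We introduce a fictitious constraint $0$, which accepts every point without an evaluation.

*Step 1.* Initialize $v$. Set $r_1=\dots=r_m=0$ and $k=1$.

*Step 2.* Set $\bar v=v$. For $i=1,\dots,m$ in turn, test constraint $i$ until it accepts, and let $x_i$ be the accepted point. Then set $x_0=v$.

*Step 3.* Set $s_i=\nabla F(r_i)$ for $i=1,\dots,m$, and $s_0=-\sum_{i=1}^m s_i$. As long as
$$\Gamma:=\sum_{i=0}^m s_i\cdot x_i>\frac1K\sum_{i=1}^m\|s_i\|,$$
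choose $j\in\{0,\dots,m\}$ maximizing $s_j\cdot(x_j-v)$, test constraint $j$, and replace $x_j$ by $v$ if it accepts.

*Step 4.* Record $x_i^k=x_i$ for $i=0,\dots,m$. Replace $r_i$ by $r_i+x_i-x_0$ for $i=1,\dots,m$. If $k=K$, stop with
$$\hat x=\frac1K\sum_{l=1}^Kx_0^l.$$
Otherwise increase $k$ by one and return to Step 2.

*Remark.* The algorithm does not wait for a trial point that all constraints accept. Each constraint collects its own accepted points, and Step 3 makes the averages of these collections nearly equal. Steering vector averages in this way is an idea of Blackwell [1956], and the use of $\cosh(\lambda\|r\|)$ follows Pinelis [1994].

## 3. CONVERGENCE

Only the following properties of Rules A and B are needed.

**LEMMA 1.** *Under either rule, a report that $S$ is empty is correct. The number of cuts is at most $Q$, where*
$$Q=\eta^{-2}+1\ \text{ for Rule A},\qquad Q=5n\log(2/\eta)+1\ \text{ for Rule B}.$$
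*Until such a report is made, there is a nondecreasing quantity $p\in[0,2]$ satisfying*
$$\|v-\bar v\|^2\le p-\bar p, \tag{3}$$
*where $\bar p$ is its value at the start of the current cycle.*

*Proof.* Consider Rule A. We claim that every trial point satisfies $v\cdot(z-v)\ge0$ for all $z\in S$. This holds initially, since $v$ is the projection of the origin on $X\supset S$. If it holds for $v$ and $\bar v$, then the feasible set of (2) contains $S$. The new point is the projection of the origin on that set, so the claim persists. In particular, (2) is feasible whenever $S\ne\emptyset$.

Take $p=\|v\|^2\le1$, and let $v'$ solve (2). Since $g_i(v)>\eta$ and $\|\gamma\|\le1$, the first constraint gives $\|v'-v\|>\eta$. The next two give
$$\|v'\|^2-\|v\|^2\ge\|v'-v\|^2,\qquad \|v'\|^2-\|\bar v\|^2\ge\|v'-\bar v\|^2 .$$
Thus (3) holds, and every cut that does not stop the algorithm increases $p$ by more than $\eta^2$.

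Consider Rule B. Suppose $x^*\in S$, and put $X'=x^*+(\eta/2)(X-x^*)$. At a cut, every $z\in X'$ satisfies $g_i(z)\le\eta<g_i(v)$, so $\gamma\cdot(z-v)<0$. Hence $\gamma\neq0$ and $X'\subset T$ at all times. Moreover,
$$\mu(X')\ge e^{-\beta/2}(\eta/2)^n=e^{-\beta},$$
so no report is made.

By (F1), a cut with $\gamma\ne0$ multiplies $\mu(T)$ by at most $1-1/e<e^{-2/5}$. Whether or not $S$ is empty, there are therefore at most $5\beta/2+1$ cuts.

Take $p=(2/\beta)\log(1/\mu(T))$. Let $\bar\mu$ be $\mu$ conditioned on the set held at the start of the cycle. The function
$$\theta\mapsto\log\int\exp(\theta\cdot(z-\bar v))\,d\bar\mu(z)$$
vanishes at $0$ together with its gradient. Its Hessian is at most $I/\beta$ by (F2), so it is at most $\|\theta\|^2/(2\beta)$. Restricting the integral to $T$ and applying Jensen's inequality gives
$$\log\bar\mu(T)+\theta\cdot(v-\bar v)\le\|\theta\|^2/(2\beta).$$
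The choice $\theta=\beta(v-\bar v)$ yields (3). ∎

The next lemma is the source of the saving. Its bound does not depend on how often, or how far, the trial point moves.

**LEMMA 2.** *Each execution of Step 3 contains at most $\lceil(m+1)\log(2K)\rceil$ acceptances.*

*Proof.* Let $W=\sum_{i=1}^m\|s_i\|$. Since $s_0+\dots+s_m=0$, we have, for every $v$,
$$\Gamma=\sum_{i=1}^m s_i\cdot(x_i-x_0)=\sum_{i=0}^m s_i\cdot(x_i-v). \tag{4}$$
The first expression shows that $\Gamma\le2W$ initially. The second shows that the selected index satisfies $s_j\cdot(x_j-v)\ge\Gamma/(m+1)$.

An acceptance decreases $\Gamma$ by exactly $s_j\cdot(x_j-v)$, while a cut leaves $\Gamma$ unchanged. After $J$ acceptances, therefore, $\Gamma\le2W\exp(-J/(m+1))$. This is at most $W/K$ once $J\ge(m+1)\log(2K)$. ∎

**LEMMA 3.** *If all $K$ cycles are completed, the final vectors $r_i$ satisfy $\|r_i\|\le1+9\lambda$.*

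*Proof.* We have $\|\nabla F\|\le\lambda F$. For $r\ne0$, the Hessian of $F$ has eigenvalue $\lambda^2\cosh(\lambda\|r\|)$ along $r$ and eigenvalue $\lambda\sinh(\lambda\|r\|)/\|r\|$ on its orthogonal complement. Hence $\nabla^2F\le\lambda^2F\,I$ everywhere. Also $F(r+td)\le F(r)\exp(\lambda t\|d\|)$ for $t\ge0$. With $a=\lambda\|d\|$, Taylor's formula and (1) give
$$\begin{aligned}F(r+d)&\le F(r)+\nabla F(r)\cdot d+F(r)\,a^2\int_0^1(1-t)e^{at}\,dt\\&=\nabla F(r)\cdot d+F(r)(e^a-a)\\&\le\nabla F(r)\cdot d+F(r)\exp(a^2).\end{aligned}\tag{5}$$

Let $p_k$ and $\Phi_k$ be the values of $p$ and $\sum_{i=1}^mF(r_i)$ after cycle $k$, with $k=0$ denoting the initial values. All the points $x_i^k$ are trial points of cycle $k$. By (3),
$$\|x_i^k-x_0^k\|^2\le4(p_k-p_{k-1}).$$

Apply (5) with $d=x_i^k-x_0^k$ and sum over $i$. By (4), the linear terms add up to the final value of $\Gamma$ in cycle $k$, which is at most $W/K\le\lambda\Phi_{k-1}/K$. Consequently
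$$\Phi_k\le\Phi_{k-1}\left[\frac\lambda K+\exp\big(4\lambda^2(p_k-p_{k-1})\big)\right]\le\Phi_{k-1}\exp\left(\frac\lambda K+4\lambda^2(p_k-p_{k-1})\right).$$
Since $\Phi_0=m$ and $p_K-p_0\le2$, we obtain $\Phi_K\le m\exp(\lambda+8\lambda^2)$. Finally,
$$\exp(\lambda\|r_i\|)\le2\Phi_K\le\exp(\lambda+9\lambda^2).\qquad∎$$

**THEOREM 1.** *The algorithm makes at most*
$$Q+K\big(m+\lceil(m+1)\log(2K)\rceil\big) \tag{6}$$
*evaluations. It either reports correctly that $S$ is empty, or returns $\hat x\in X$ with $g_i(\hat x)\le2\eta$ for all $i$. Under the assumptions of Section 1, an $\epsilon$-solution of $(P)$ can consequently be found deterministically with*
$$O\big(m\epsilon^{-1}\Lambda^{5/2}+\Lambda\min\{\epsilon^{-2},\,n\Lambda\}\big) \tag{7}$$
*evaluations.*

*Proof.* Every evaluation is a cut or an acceptance, so (6) follows from Lemmas 1 and 2.

Suppose all cycles are completed, and put $\hat x_i=K^{-1}\sum_kx_i^k$. Convexity gives $g_i(\hat x_i)\le\eta$. Lemma 3 gives $\|\hat x_i-\hat x\|=\|r_i\|/K\le\eta$. Hence $g_i(\hat x)\le2\eta$.

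To solve $(P)$, take $\eta=\epsilon/4$, append the constraint $\alpha-c\cdot x\le0$, and bisect on $\alpha$. Begin with $\alpha^-=-1$ and $\alpha^+=1$. A run at $\alpha=-1$ must return a point. At each later stage, run the algorithm at the midpoint $\alpha$. If it returns a point, keep that point and set $\alpha^-=\alpha$. Otherwise set $\alpha^+=\alpha$.

At all times $f^*\le\alpha^+$, and the last point kept satisfies $c\cdot x\ge\alpha^--\epsilon/2$ and $g_i(x)\le\epsilon/2$. It is an $\epsilon$-solution once $\alpha^+-\alpha^-\le\epsilon/2$, which takes $O(\Lambda)$ runs. In each run $K=O(\sqrt\Lambda/\epsilon)$ and $\log(2K)=O(\Lambda)$. Using the rule with the smaller $Q$ gives (7). ∎

## 4. WORST CASE EXAMPLE

We now construct a difficult problem for any given deterministic method. It has $c=0$, and $X$ is the unit ball.

As in Woodworth and Srebro [2016], the solution is defined by a chain of orthogonal directions. Each link of the chain is assigned to constraints that the method has just neglected. In their construction each new direction is orthogonal to all points evaluated so far. That is impossible here, because there may be far more evaluations than dimensions.

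Two devices replace orthogonality. The first is to let each constraint accept only the convex hull of a few points, taken from a small moving ball. This conceals the later directions, much as the wall function of Bubeck et al. [2019] does. The second is a median condition. It prevents the method from correlating the links of a constraint with the points that this constraint has accepted.

Assume $m\ge4$, and let $N\ge1$ be an integer with
$$N+1\le\min\left\{\frac1{20\epsilon},\ \frac n{1600\log(mn)}\right\}. \tag{8}$$
Put
$$q=\lfloor m/4\rfloor,\qquad\kappa=(N+1)^{-1/2},\qquad\rho=4\sqrt{\log(mn)/n},\qquad\tau=\rho n/8 .$$
Then
$$q\ge m/7,\qquad\epsilon\le\kappa^2/20,\qquad\rho\le\kappa/10,\qquad n-N-2\ge n/2. \tag{9}$$

Fix a deterministic method that makes at most $qN$ evaluations. By padding its run, and defining it arbitrarily on answers that fit no admissible problem, we may assume that it always makes exactly $qN$ evaluations and then returns some $\hat x\in X$. Divide the evaluations into $N$ *rounds* of $q$ each.

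The construction is random. It produces orthonormal vectors $u_0,\dots,u_N$, where $u_0$ is fixed and $u_k$ is drawn after round $k$. For each $i$ it keeps a list $L_i$ of affine functions, initially $0$ and $z\mapsto\kappa-u_0\cdot z$. It also keeps a finite set $Y_i$, initially empty. Let $A_1=\{1,\dots,m\}$.

*During round $k$.* Let $E_k$ be the orthogonal complement of $u_0,\dots,u_{k-1}$, and set
$$v_k=\kappa(u_0+\dots+u_{k-1}),\qquad B_k=\{v_k+\rho y;\ y\in E_k,\ \|y\|\le1\}.$$
An evaluation $(i,x)$ is answered as follows.

1. Let $\tilde x$ be the point nearest to $x$ in the convex hull $\mathrm{co}(Y_i\cup B_k)$. Since $B_k$ is convex, there is a point $v_k+\rho y\in B_k$ with $\tilde x\in\mathrm{co}(Y_i\cup\{v_k+\rho y\})$. Add this point to $Y_i$, and call $y$ a *probe of constraint $i$*. Each evaluation contributes one probe.
2. Put $w=(x-\tilde x)/\|x-\tilde x\|$, or $w=0$ if $x=\tilde x$. Append $h(z)=w\cdot(z-\tilde x)$ to $L_i$.
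3. Return the largest value at $x$ of the functions in $L_i$, together with the gradient of the oldest function attaining it.

The characterization of the nearest point gives
$$h\le0\ \text{ on } Y_i\cup B_k,\qquad h(x)=\|x-\tilde x\|. \tag{10}$$

*After round $k$.* Choose a set $I_k\subset A_k$ of $q$ indices that were not evaluated in round $k$. This is possible because, as arranged below, $|A_k|\ge m/2\ge2q$. Let $\chi_{ik}=1$ if $i\in I_k$, and $\chi_{ik}=0$ otherwise. For each probe $y$ of constraint $i$ obtained so far, define
$$Z_k(i,y)=\kappa\sum_{j=1}^k\chi_{ij}\,u_{j-1}\cdot y,$$
and put
$$b_i=\sum_{y\text{ a probe of }i}\exp(\tau Z_k(i,y))\,y .$$

Draw a uniformly distributed two-dimensional subspace of $E_k$. The median of the numbers $u\cdot b_1,\dots,u\cdot b_m$ is a continuous odd function of $u$ on the unit circle of this subspace. (For even $m$, take the mean of the two middle values.) Choose a zero $u$ of this function, say the first one in a parametrization of the circle. Let $u_k=\pm u$ according to a fair coin, and set
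$$A_{k+1}=\{i;\ u_k\cdot b_i\le0\}.$$
For either sign, $|A_{k+1}|\ge m/2$.

*At the end.* After $u_N$ has been drawn, put
$$a_i=\kappa\sum_{j=1}^N\chi_{ij}(u_{j-1}-u_j),\qquad x^*=\kappa(u_0+\dots+u_N).$$
Append $z\mapsto a_i\cdot z-2\rho^2$ to $L_i$, and let $g_i$ be the maximum of the final list. The $N+1$ coordinates of $a_i$ along $u_0,\dots,u_N$ lie in $\{0,\pm\kappa\}$, so $\|a_i\|\le1$. Thus each $g_i$ is convex with Lipschitz constant one. Also $\|x^*\|=1$.

**LEMMA 4.** *Let $\xi$ be a vector determined before $u_k$ is drawn. Conditionally on the history up to that draw,*
$$\mathbb E\exp(u_k\cdot\xi)=\mathbb E\cosh(u_k\cdot\xi)\le\exp(2\|\xi\|^2/n). \tag{11}$$
*If each $\xi_j$ is determined before $u_j$ is drawn, and $\sum_{j=1}^N\|\xi_j\|^2\le1$ always, then*
$$\Pr\Big[\sum_{j=1}^Nu_j\cdot\xi_j>\rho\Big]\le(mn)^{-2}. \tag{12}$$

*Proof.* The equality in (11) is due to the random sign.

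Let $d=\dim E_k\ge n-N$. Let $V$ be the squared length of the projection of a fixed unit vector of $E_k$ on the random plane. It has the beta distribution with parameters $1$ and $(d-2)/2$. By (9),
$$\Pr[V>t]=(1-t)^{(d-2)/2}\le e^{-tn/4},\qquad 0\le t\le1.$$
Hence $\mathbb EV^l\le l!\,(4/n)^l$. Since $u_k$ is a unit vector in the plane,
$$\mathbb E(u_k\cdot\xi)^{2l}\le l!\,(4\|\xi\|^2/n)^l.$$
Summing the series for $\cosh$, and using $(2l)!\ge2^l(l!)^2$, gives (11).

By (11), for any $t>0$ the sequence
$$\exp\Big(\sum_{j\le k}\big(t\,u_j\cdot\xi_j-2t^2\|\xi_j\|^2/n\big)\Big)$$
is a supermartingale. The probability in (12) is therefore at most $\exp(2t^2/n-t\rho)$. For $t=\rho n/4$ this equals $\exp(-\rho^2n/8)=(mn)^{-2}$. ∎

**LEMMA 5.** *With positive probability, all of the following hold.*

(a) *For each evaluation, made in round $k$ say, the projection $w'$ of its vector $w$ on $E_k$ satisfies $w'\cdot(x^*-v_k)\le\rho\|w'\|$.*

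(b) *Each probe $y$ of each constraint $i$ satisfies $-\kappa\sum_{j=1}^N\chi_{ij}\,u_j\cdot y\le\rho$.*

(c) *Each probe $y$ of each constraint $i$ satisfies $Z_N(i,y)\le\rho$.*

(d) $u_N\cdot\hat x\le\rho$.

*Proof.* Fix one of the $qN$ evaluations, and let $k$ be its round. Its data $i$, $y$, $w$ are determined before $u_k$ is drawn.

For (a), we may assume $w'\neq0$. Apply (12) with $\xi_j=\kappa w'/\|w'\|$ for $j\ge k$, and $\xi_j=0$ otherwise.

For (b), the terms with $j<k$ vanish because $y\in E_k$. Apply (12) with $\xi_j=-\kappa\chi_{ij}y$ for $j\ge k$, and $\xi_j=0$ otherwise. This is allowed because $I_j$ is chosen before $u_j$.

For (d), apply (12) with $\xi_N=\hat x$ and all other $\xi_j=0$. The output is determined by the answers of the $N$ rounds, all of which precede the draw of $u_N$.

Thus (a), (b) and (d) together fail with probability at most $(2qN+1)(mn)^{-2}$.

Statement (c) needs a different argument, since the method can influence $I_{k+1}$ after learning $u_k$. Let $\Psi_k$ be the sum of $\exp(\tau Z_k(i,y))$ over all probes of rounds $1,\dots,k$. A probe of round $k$ lies in $E_k$, and so has $Z_k(i,y)=0$. Hence $\Psi_1=q$, and
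$$\Psi_{k+1}=q+\sum_{(i,y)}\exp(\tau Z_k(i,y))\exp(\tau\kappa\chi_{i,k+1}\,u_k\cdot y),$$
where the sum is over the probes of rounds $1,\dots,k$.

Bound the last factor by $e^a\le a+\cosh(\sqrt2a)$, from (1). The linear terms add up to
$$\tau\kappa\sum_{i\in I_{k+1}}u_k\cdot b_i,$$
with $b_i$ as defined after round $k$. This is nonpositive because $I_{k+1}\subset A_{k+1}$. Therefore
$$\Psi_{k+1}\le q+\sum_{(i,y)}\exp(\tau Z_k(i,y))\cosh(\sqrt2\,\tau\kappa\,u_k\cdot y).$$
Apart from $u_k$, everything on the right is determined before $u_k$ is drawn. By (11),
$$\mathbb E\Psi_{k+1}\le q+\exp(4\tau^2\kappa^2/n)\,\mathbb E\Psi_k .$$
Since $N\kappa^2\le1$, we get $\mathbb E\Psi_N\le qN\exp(4\tau^2/n)$. By Markov's inequality, (c) fails with probability at most
$$qN\exp(4\tau^2/n-\tau\rho)=qN\exp(-\rho^2n/16)=qN/(mn).$$
As $qN\le mn/4$ and $mn\ge4$, the failure probabilities add up to less than one. ∎

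**LEMMA 6.** *If $m\ge4$ and $N\ge1$ satisfies (8), then $D(m,n,\epsilon)>qN$.*

*Proof.* Fix an outcome satisfying Lemma 5. We check that the resulting problem is feasible, that it agrees with the answers given, and that $\hat x$ is not an $\epsilon$-solution.

*Feasibility.* The two initial functions vanish at $x^*$, and $a_i\cdot x^*=0$. For a function $h$ appended in round $k$, note that $x^*-v_k\in E_k$. Then (a) and (10) give
$$h(x^*)=h(v_k)+w'\cdot(x^*-v_k)\le h(v_k)+\rho\|w'\|=\max_{B_k}h\le0 .$$
Hence $x^*\in S$.

*Agreement.* Every function appended to $L_i$ is nonpositive on $Y_i$, as that set stands when the function is appended. For the functions $h$ this is (10). For the last function, take $v_k+\rho y\in Y_i$. Constraint $i$ was evaluated in round $k$, so $a_i\cdot v_k=\kappa^2\chi_{ik}=0$. By (b) and (c), $a_i\cdot y\le2\rho$. Hence $a_i\cdot(v_k+\rho y)-2\rho^2\le0$.

Now consider an evaluation $(i,x)$. From then on, its point $\tilde x$ lies in $\mathrm{co}\,Y_i$. Every function appended to $L_i$ later is thus nonpositive at $\tilde x$. Having Lipschitz constant one, it is at most $\|x-\tilde x\|$ at $x$. By (10), the value returned was at least $\|x-\tilde x\|$. That value therefore equals $g_i(x)$, and the vector returned is the gradient of the oldest function active at $x$ in the final list. So the method, applied to the final problem with this choice of subgradients, follows the same run and returns $\hat x$.

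*Failure.* Suppose $g_i(\hat x)\le\epsilon$ for all $i$. Then $u_0\cdot\hat x\ge\kappa-\epsilon$, and by (9),
$$a_i\cdot\hat x\le\epsilon+2\rho^2\le0.07\kappa^2,\qquad i=1,\dots,m.$$
Each $I_j$ has $q$ elements, so $\sum_ia_i=q\kappa(u_0-u_N)$. Using (d) and (9),
$$\frac1m\sum_{i=1}^ma_i\cdot\hat x\ge\frac\kappa7(\kappa-\epsilon-\rho)\ge\frac{0.85}{7}\kappa^2>0.07\kappa^2 .$$
This is a contradiction. ∎

We can now state the main result.

**THEOREM 2.** *There are absolute constants $C_1,C_2>0$ such that, for the problem class of Section 1, all $m,n\ge1$ and all $0<\epsilon\le1/2$,*
$$C_1\,H/\Lambda\ \le\ D(m,n,\epsilon)\ \le\ C_2\,H\Lambda^{5/2}.$$
*For $m\ge4$ we have, more precisely,*
$$D(m,n,\epsilon)\ge\frac m{21}\min\left\{\frac1{20\epsilon},\ \frac n{1600\log(mn)}\right\}. \tag{13}$$
*The lower bounds hold even when $c=0$ and $X$ is the unit ball.*

*Proof.* If $n\ge1/\epsilon$, the upper bound follows from (7). If $n<1/\epsilon$, then $H\ge mn$, and a full scan suffices. Namely, use Rule B, test the constraints in order, and start again after each cut. By Lemma 1, after at most $m(Q+1)$ evaluations we have either a point accepted by all constraints or a correct report. The bisection in Theorem 1 then solves $(P)$ with $O(mn\Lambda^2)$ evaluations.

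For the lower bound, we first recall two standard arguments.

The first gives $D\ge m$. Answer every evaluation with value $0$ and subgradient $0$. If constraint $i$ is never evaluated, let $g_i(z)=\|z-z^0\|$, where $z^0\in X$ is at distance at least one from the output. Let all other constraints vanish identically. The output is then not an $\epsilon$-solution.

The second, due to Nemirovski and Yudin, gives
$$D\ge\nu:=\min\{n,\lceil\epsilon^{-2}\rceil-1\}. \tag{14}$$
Let every constraint equal $g(z)=\nu^{-1/2}+\max_{j\le\nu}\sigma_jz_j$, with the signs $\sigma_j$ fixed one at a time. When a point $x$ is presented, choose an unused index $j\le\nu$ with largest $|x_j|$, and make $\sigma_jx_j=|x_j|$. Terms fixed later do not exceed this one at $x$, so the evaluation can be answered from the terms already fixed. Then $g\ge\nu^{-1/2}>\epsilon$ at the first $\nu$ points presented, the output included. On the other hand, $g$ vanishes at the unit vector $-\nu^{-1/2}(\sigma_1,\dots,\sigma_\nu,0,\dots,0)$. This proves (14).

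Now let $m\ge4$, and let $t$ be the minimum in (13). If $t<3$, then (13) follows from $D\ge m$. Otherwise, apply Lemma 6 with $N=\lfloor t\rfloor-1\ge t/3$ and use $q\ge m/7$.

Put $n'=\min\{n,1/\epsilon\}$. For $m\ge4$, the function $s/\log(ms)$ increases on $s\ge1$, so $t\ge n'/(1600\Lambda)$. Thus (13) is at least a constant times $mn'/\Lambda$. For $m\le3$, (14) gives $D\ge n'\ge mn'/3$. In every case (14) also gives $D\ge\frac34\min\{n,\epsilon^{-2}\}$. Averaging the two bounds completes the proof. ∎

*Remark.* Slater's condition does not remove the difficulty. Given one of the examples above, maximize $-x_{n+1}$ over the unit ball of $R^{n+1}$ subject to
$$g_i(x)/4-x_{n+1}/2\le0,\qquad i=1,\dots,m.$$
Since $g_i(0)\le1$, all constraints are at most $-1/4$ at the known point $(0,1)$. Yet any $\epsilon/6$-solution of this problem has $g_i(x)\le\epsilon$ for all $i$.

## 5. APPLICATION

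Consider the minimax problem
$$\text{minimize}\quad\max_{1\le i\le m}f_i(x)\qquad\text{subject to}\quad x\in X, \tag{15}$$
where the $f_i$ are convex with Lipschitz constant one and $X$ is as before. After scaling, the Lagrangean duals in Section 4 of Fukushima [1983] take this form. There the primal ground set is a union of $m$ pieces, and evaluating $f_i$ means solving an optimization problem over the $i$th piece. Evaluations are then the natural measure of work.

**COROLLARY.** *The deterministic complexity of solving (15) to within $\epsilon$ lies between constant multiples of $H/\Lambda$ and $H\Lambda^{5/2}$.*

*Proof.* Evaluating all $f_i$ at one point of $X$ locates the optimal value in an interval of length two. Bisect this interval, applying the algorithm to the constraints $f_i-\alpha\le0$ with $\eta=\epsilon/4$, or applying the full scan if $n<1/\epsilon$. Each run either shows that the optimal value exceeds $\alpha$, or finds a point of value at most $\alpha+\epsilon/2$. So $O(\Lambda)$ runs suffice.

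For the lower bound, take $f_i=g_i$ in the examples of Section 4. Their minimax value is at most zero, so an $\epsilon$-minimizer is an $\epsilon$-solution. ∎

We note two consequences, ignoring logarithmic factors.

If $m\le\min\{\epsilon n,1/\epsilon\}$, then $H\le2\min\{n,\epsilon^{-2}\}$. Thus $m$ functions cost no more than one. In this range the algorithm is optimal even among randomized methods, by the lower bounds for one function in Braun et al. [2017]. For example, if $m=n^{1/3}$ and $\epsilon=n^{-2/3}$, it needs about $n$ evaluations. The bounds for the center of gravity method and for the method of Asi et al. are both of order $n^{4/3}$.

If $m\ge\epsilon^{-4/3}$ and $n\ge1/\epsilon$, every deterministic method needs about $m/\epsilon$ evaluations, while the method of Asi et al. needs about $m\epsilon^{-2/3}$. That method therefore cannot be derandomized without loss, even in dimension $1/\epsilon$.

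## 6. CONCLUSION

Up to logarithmic factors, the deterministic cost of a Lipschitz convex program is the classical cost of one constraint plus $\min\{n,1/\epsilon\}$ evaluations for each constraint. This also measures what is lost by merging the constraints into their maximum. The loss can be a polynomial factor when $\epsilon$ is well above $1/n$, and it is at most polylogarithmic when $\epsilon\le1/n$.

These results concern the number of evaluations only. The algorithm stores $O(m)$ vectors, Step 3 recomputes $m+1$ inner products after each cut, and Rule B assumes exact centers of gravity. Questions left open include (i) which logarithmic factors are necessary, (ii) whether the selection in Step 3 can be made with less arithmetic, and (iii) what replaces $1/\epsilon$ when the Lipschitz condition refers to another norm.
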